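# A WELLPOSEDNESS CRITERION FOR QUADRATIC MINIMIZATION ON AN INTERSECTION OF ELLIPSOIDS WITH AT MOST ONE NONBINDING CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize $\|Au-f\|^2$ on the intersection of finitely many, possibly unbounded, ellipsoids centred at the origin of a real Hilbert space. When at most one constraint is nonbinding, we give a necessary and sufficient condition for Tikhonov wellposedness. It contains the sufficient condition of Jaćimović and Krnić for two ellipsoids. Besides closedness of ranges, it involves a resolvent inequality that cannot be omitted. For two ellipsoids, we also determine all operators for which the problem is wellposed for every $f$ and all radii. For any number of ellipsoids, we characterize wellposedness in the generalized Levitin–Polyak sense.

**Keywords:** Quadratic functional, ellipsoid, wellposedness, normally solvable operator.

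## 1. INTRODUCTION

Let $H,F,G_1,\dots,G_m$ be real Hilbert spaces, let $A:H\to F$ and $B_i:H\to G_i$ be bounded linear operators, and let $f\in F$ and $r_i>0$. We consider the problem

$$J(u)=\|Au-f\|^2\to\inf,\qquad u\in U=\bigcap_{i=1}^mU_i,\qquad U_i=\{u\in H:\|B_iu\|\le r_i\}.\tag{1}$$

Its value is denoted by $J_*$ and its solution set by $U_*$, and $\Gamma_i=\{u:\|B_iu\|=r_i\}$. A sequence $(u_n)$ in $U$ is minimizing if $J(u_n)\to J_*$. For $m=2$ we write $B=B_1$ and $C=B_2$.

A model case is the steering of a linear system of differential equations under bounds on the $L_2$ norms of the control and the trajectory. There $Au$ is the terminal state, $B$ is the identity and $Cu$ is the trajectory.

The closest earlier result is due to Jaćimović and Krnić [1, Theorem 3]. For $m=2$ they proved that (1) is wellposed in the sense of Tikhonov if $U_*\subseteq\Gamma_1$ and

$$A(H),\quad B(\operatorname{Ker}A),\quad C(\operatorname{Ker}A\cap\operatorname{Ker}B)\quad\text{are closed}.\tag{2}$$

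They also gave sufficient conditions for illposedness, but the two sets of conditions leave a gap. A single ellipsoid, a half-space and a polyhedron were treated in [2], [3], with a necessary and sufficient condition for the polyhedron. In finite dimensions, wellposedness follows from the error bound of Wang and Pang [4], of which Ngai and Théra [5] gave a Banach space version. Existence theorems under several convex quadratic constraints can be found in [6].

We call the $i$-th constraint *binding* if $\|B_iu_n\|\to r_i$ for every minimizing sequence. Let $I$ be the set of binding indices. For $S\subseteq\{1,\dots,m\}$ put

$$T_Su=(Au,(B_iu)_{i\in S}),\qquad T=T_{\{1,\dots,m\}}.$$

Our main result, Theorem 4, is a necessary and sufficient condition for wellposedness when $m$ is arbitrary and at most one constraint is nonbinding. It settles the case $m=2$, $U_*\subseteq\Gamma_1$ of [1] with no assumption on the operators. None of the three conditions in (2) turns out to be necessary, and closedness of ranges alone does not decide the question.

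For arbitrary $m$ and $I$, we show that closedness of the range of $T_I$ is necessary for wellposedness, and that it is sufficient if $T$ has closed range (Theorems 2 and 3). If $T$ has nonclosed range and $\inf_{U_*}\|B_ju\|>0$ for all $j$, the problem is illposed (Theorem 5). Theorem 6 describes all triples $(A,B,C)$ for which the problem is wellposed for all $f,r_1,r_2$.

For fixed data, one case remains undecided: at least two constraints are nonbinding, $T_I$ has closed range, $T$ does not, and $\inf_{U_*}\|B_ju\|=0$ for some $j$. Example 3 shows that the answer there can depend on the radii of the nonbinding constraints. All data are taken to be exact.

## 2. AUXILIARY RESULTS

We write $R(D)$ for the range of an operator $D$ and $d(u,V)$ for the distance from $u$ to $V$, and we put $\inf\varnothing=\infty$. An operator is *normally solvable* if its range is closed. We use two standard facts: $D$ is normally solvable if and only if it is bounded below on $(\operatorname{Ker}D)^\perp$, and $D$ is onto if and only if $D^*$ is bounded below. The first lemma is also standard.

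**Lemma 1.** *Let $T'$, $T''$ be bounded operators defined on $H$, and let $T'$ be normally solvable with kernel $N$. Then $(T',T'')$ is normally solvable if and only if $T''(N)$ is closed.*

**Proof:** The elements of $R(T',T'')$ with first component zero form the set $\{0\}\times T''(N)$. This gives necessity.

Conversely, let $(T'u_n,T''u_n)$ converge, and write $u_n=x_n+y_n$ with $x_n\perp N$, $y_n\in N$. Then $x_n$ converges to some $x$. Hence $T''y_n$ converges, and its limit is $T''y$ for some $y\in N$. The limit of $(T'u_n,T''u_n)$ is the image of $x+y$. ♦

The next lemma compares parallel sections of an unbounded ellipsoid. For $\rho=\rho_0$ it amounts to the classical dual test for membership in the range of an operator.

**Lemma 2.** *Let $D:N\to M$ be a bounded operator between Hilbert spaces with dense, nonclosed range. Let $|\cdot|$ be an equivalent norm on $M$, and put $E(b,\rho)=\{y\in N:|b+Dy|\le\rho\}$. Then, for $b,b_0\in M$ and $\rho,\rho_0>0$,*

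$$\sup_{z\in E(b,\rho)}d\big(z,E(b_0,\rho_0)\big)=\inf\{\|y\|:\ |b-b_0-Dy|\le\rho_0-\rho\}.\tag{3}$$

**Proof:** If $y$ satisfies the constraint on the right, then $E(b,\rho)+y\subseteq E(b_0,\rho_0)$. This proves "$\le$".

Suppose that the left side equals $\delta<\infty$, and let $|\cdot|_*$ be the dual norm. Since $R(D)$ is dense,

$$\sup_{y\in E(b,\rho)}\langle -D^*p,y\rangle=\rho|p|_*+\langle p,b\rangle,\qquad p\in M.$$

Comparing this with the same formula for $E(b_0,\rho_0)$, we obtain

$$\langle p,b-b_0\rangle\le(\rho_0-\rho)|p|_*+\delta\|D^*p\|,\qquad p\in M.$$

Adding the inequalities for $p$ and $-p$ gives $(\rho-\rho_0)|p|_*\le\delta\|D^*p\|$. Since $D^*$ is not bounded below, $\rho\le\rho_0$. The right side of the last display is therefore the support function of the weakly compact convex set $\{g+Dy:|g|\le\rho_0-\rho,\ \|y\|\le\delta\}$. By the separation theorem, $b-b_0$ belongs to this set. ♦

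Let $C:H\to G$ be a bounded operator, $N\subseteq H$ a closed subspace and $D=C|_N$. Denote by $\Pi$ and $Q$ the orthogonal projections of $G$ onto $\overline{C(N)}$ and $C(N)^\perp$.

**Definition.** *The pair $(C,N)$ is half-compatible if for every $\eta>0$ there is $\kappa>0$ such that, for all $h\in H$ and $\tau>0$,*

$$\Phi(h,\tau):=\big\langle(DD^*+\tau^2)^{-1}\Pi Ch,\Pi Ch\big\rangle\le\kappa\|h\|^2+\frac{\eta}{\tau}\|QCh\|^2.\tag{4}$$

The usual formula for the minimum of a Tikhonov functional gives

$$\Phi(h,\tau)=\min_{y\in N}\big(\|y\|^2+\tau^{-2}\|\Pi Ch-Cy\|^2\big),\tag{5}$$

with minimizer $y=D^*(DD^*+\tau^2)^{-1}\Pi Ch$.

The name refers to the compatibility of the pair $(C^*C,N)$, studied by Corach, Maestripieri and Stojanoff [7]. Compatibility amounts to $R(\Pi C)\subseteq C(N)$, and it gives (4) with $\eta=0$. Example 1 shows that half-compatibility is strictly weaker.

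For $c>0$ put

$$\chi_c(h)=\inf\{\|y\|:\ y\in N,\ \|\Pi Ch-Cy\|\le c\|QCh\|^2\}.$$

Related quantities occur in the theory of approximate source conditions [8].

**Lemma 3.** *Let $c>0$. The pair $(C,N)$ is half-compatible if and only if $\chi_c(h)\to0$ as $h\to0$. In that case $\chi_c$ is bounded on bounded sets.*

**Proof:** For $\lambda>0$ we have $\chi_c(\lambda h)=\lambda\chi_{c\lambda}(h)$, so the limit condition does not depend on $c$. The same identity gives $\chi_c(\lambda h)\le\lambda\chi_c(h)$ for $\lambda\ge1$. Hence the limit condition implies boundedness on bounded sets.

Assume (4). Take $0<\eta\le1/2$, the corresponding $\kappa$, and $h$ with $\kappa\|h\|^2\le\eta$. For $\tau>\|QCh\|^2$ we have $\Phi(h,\tau)\le2\eta\le1$. By (5), there is $y_\tau\in N$ with $\|y_\tau\|^2\le2\eta$ and $\|\Pi Ch-Cy_\tau\|\le\tau$. A weak limit point as $\tau\downarrow\|QCh\|^2$ shows that $\chi_1(h)\le\sqrt{2\eta}$.

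Conversely, assume the limit condition. For an arbitrary $c>0$, choose $\rho>0$ so that $\chi_c<c$ on the closed ball of radius $\rho$. For $h\ne0$ and $\tau>0$ put

$$\lambda=\big(\rho^{-2}\|h\|^2+\tau^{-1}\|QCh\|^2\big)^{1/2}.$$

Then $\|h/\lambda\|\le\rho$ and $\|QC(h/\lambda)\|^2\le\tau$, so (5) gives $\Phi(h/\lambda,\tau)\le2c^2$. Thus $\Phi(h,\tau)\le2c^2\lambda^2$, which is (4) with $\eta=2c^2$. ♦

## 3. EXISTENCE OF SOLUTION

The set $U$ is weakly closed and $J$ is weakly lower semicontinuous, so weak limit points of minimizing sequences are solutions. For $z=(v+w)/2$ we have the identities

$$\begin{aligned}\|A(v-w)\|^2&=2J(v)+2J(w)-4J(z),\\ \|B_i(v-w)\|^2&=2\|B_iv\|^2+2\|B_iw\|^2-4\|B_iz\|^2.\end{aligned}\tag{6}$$

**Lemma 4.** *For every minimizing sequence $(u_n)$, the sequence $(T_Iu_n)$ converges. There is a minimizing sequence with $\sup_n\|B_ju_n\|<r_j$ for all $j\notin I$.*

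**Proof:** Let $(v_n)$ and $(w_n)$ be subsequences of $(u_n)$. Their midpoints form a minimizing sequence, so (6) gives $T_I(v_n-w_n)\to0$. Hence $(T_Iu_n)$ is a Cauchy sequence.

For each $j\notin I$, passing to a subsequence yields a minimizing sequence $(u^j_n)$ with $\sup_n\|B_ju_n^j\|<r_j$. The arithmetic mean of these sequences has the required property. ♦

Suppose that $U_*\neq\varnothing$, and put $I_*=\{i:U_*\subseteq\Gamma_i\}$. Constant sequences show that $I\subseteq I_*$. By (6), $T_{I_*}$ is constant on $U_*$. Therefore

$$U_*=(u_*+\operatorname{Ker}T_{I_*})\cap U\qquad\text{for every }u_*\in U_*.\tag{7}$$

Averaging as in Lemma 4, we find a solution $u_*$ with $\|B_ju_*\|<r_j$ for all $j\notin I_*$. We call such a solution *inner*. For an inner solution and all sufficiently small $\delta>0$,

$$u_*+k\in U_j\qquad(j\notin I_*,\ \|k\|\le\delta).\tag{8}$$

**Theorem 1.** *The following conditions are equivalent:*

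*(i) $T_I$ is normally solvable;*

*(ii) $U_*\ne\varnothing$ and $T_{I_*}$ is normally solvable.*

*If they hold, then $I=I_*$, and for every $u_*\in U_*$ and every minimizing sequence $(u_n)$,*

$$P(u_n-u_*)\to0,\tag{9}$$

*where $P$ is the orthogonal projection onto $(\operatorname{Ker}T_I)^\perp$.*

**Proof:** Assume (i), and take the sequence from the second part of Lemma 4. By the first part, $Pu_n$ converges to some $x$. Put $w_n=u_n-Pu_n+x$. Then $T_Iw_n=T_Ix=\lim_kT_Iu_k$, so $J(w_n)=J_*$ and $\|B_iw_n\|=r_i$ for $i\in I$. Since $w_n-u_n\to0$, for large $n$ we have $\|B_jw_n\|<r_j$ for all $j\notin I$. Thus $w_n\in U_*$ and $I_*=I$, and (ii) follows.

Assume (ii). Let $u_*$ be an inner solution, $(u_n)$ a minimizing sequence, and $x_n$ the projection of $u_n-u_*$ onto $(\operatorname{Ker}T_{I_*})^\perp$. Suppose that $x_n\not\to0$. Passing to a subsequence, we may assume that $\|x_n\|\ge\delta$ for some $\delta>0$ satisfying (8). Put $k_n=\delta x_n/\|x_n\|$.

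Since $T_{I_*}(u_*+x_n)=T_{I_*}u_n$, convexity and (8) show that $(u_*+k_n)$ is a minimizing sequence. We may assume that $k_n$ converges weakly to some $k\perp\operatorname{Ker}T_{I_*}$. Then $u_*+k\in U_*$, so $k=0$ by (7). As in [1], the active constraints now turn weak convergence into strong convergence:

$$\|B_ik_n\|^2\le-2\langle B_iu_*,B_ik_n\rangle\to0\qquad(i\in I_*),$$

$$\|Ak_n\|^2=J(u_*+k_n)-J_*-2\langle Au_*-f,Ak_n\rangle\to0.$$

This contradicts the normal solvability of $T_{I_*}$, because $\|k_n\|=\delta$.

Hence $x_n\to0$, and $\|B_iu_n\|\to r_i$ for $i\in I_*$. So $I=I_*$, and (i) and (9) hold. By (7), relation (9) does not depend on the choice of $u_*\in U_*$. ♦

## 4. WELLPOSEDNESS

Put $\gamma(v)=\max\{1,\|B_1v\|/r_1,\dots,\|B_mv\|/r_m\}$. We call $(v_n)$ a *generalized minimizing sequence* if $\gamma(v_n)\to1$ and $\limsup J(v_n)\le J_*$. In that case $(Av_n)$ is bounded, and so $(v_n/\gamma(v_n))$ is a minimizing sequence.

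**Definition.** *Problem (1) is wellposed (in the sense of Tikhonov) if $U_*\ne\varnothing$ and $d(u_n,U_*)\to0$ for every minimizing sequence. Otherwise it is illposed. It is wellposed in the generalized Levitin–Polyak sense (cf. [9]) if the same holds for all generalized minimizing sequences.*

We begin with bounded sequences. The first half of the next proof uses a convex combination going back to Robinson [10]. The second half adapts the construction in [1, Theorem 5].

**Theorem 2.** *The operator $T_I$ is normally solvable if and only if $U_*\ne\varnothing$ and $d(u_n,U_*)\to0$ for every bounded minimizing sequence. In particular, normal solvability of $T_I$ is necessary for wellposedness.*

**Proof:** Let $T_I$ be normally solvable. By Theorem 1, $I=I_*$ and there is an inner solution $u_*$. Take $\delta$ from (8). For a bounded minimizing sequence $(u_n)$ put $x_n=P(u_n-u_*)$. If $x_n=0$, then $u_n\in U_*$. Otherwise put

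$$z_n=(1-t_n)u_n+t_n\Big(u_*-\delta\frac{x_n}{\|x_n\|}\Big),\qquad t_n=\frac{\|x_n\|}{\delta+\|x_n\|}.$$

Then $P(z_n-u_*)=0$, and $z_n\in U_j$ for $j\notin I$. Hence $z_n\in U_*$, and (9) gives

$$d(u_n,U_*)\le t_n(\|u_n-u_*\|+\delta)\to0.$$

Now suppose that $U_*\ne\varnothing$ and $T_I$ is not normally solvable. By Theorem 1, neither is $T_{I_*}$. So there are unit vectors $p_n\perp\operatorname{Ker}T_{I_*}$ with $T_{I_*}p_n\to0$. With $u_*$ and $\delta$ as in (8), $v_n=u_*+\delta p_n$ is a bounded generalized minimizing sequence, and $d(v_n,U_*)\ge\delta$ by (7). Hence the bounded minimizing sequence $(v_n/\gamma(v_n))$ does not approach $U_*$. ♦

The obstacle for unbounded sequences is that a small dilation can move points arbitrarily far from the solution set.

**Lemma 5.** *Suppose that $T_I$ is normally solvable and $T$ is not. Let $W=U_*-U_*$. Then $\sup_{z\in W}d((1+t)z,W)=\infty$ for every $t>0$.*

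**Proof:** Put $N=\operatorname{Ker}T_I$, $M=\overline{T(N)}$ and $D=T|_N:N\to M$. By Lemma 1, $D$ is not onto. By Theorem 1 and (7), $W\subseteq N$, and $D(W)$ is bounded. Since an inner solution exists, $W$ contains $\{y\in N:\|Dy\|\le\eta\}$ for some $\eta>0$. Thus, for every unit vector $p\in M$,

$$\eta\le\ell(p):=\sup_{z\in W}\langle D^*p,z\rangle<\infty.$$

If the supremum in the lemma were $\delta<\infty$, we would have $(1+t)\ell(p)\le\ell(p)+\delta\|D^*p\|$. Then $\delta\|D^*p\|\ge t\eta$, so $D^*$ would be bounded below, a contradiction. ♦

We shall apply this lemma together with the inequality $d(u-u',W)\le d(u,U_*)+d(u',U_*)$.

**Theorem 3.** *Problem (1) is wellposed in the generalized Levitin–Polyak sense if and only if $T_I$ and $T$ are normally solvable. If $T$ is normally solvable, then (1) is wellposed in the sense of Tikhonov if and only if $T_I$ is normally solvable.*

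**Proof:** Let both operators be normally solvable, and let $(v_n)$ be a generalized minimizing sequence. Translations by $\operatorname{Ker}T$ preserve $J$, $\gamma$ and $U_*$, so we may assume that $v_n\perp\operatorname{Ker}T$. Since $(Tv_n)$ is bounded, so is $(v_n)$. Theorem 2, applied to $(v_n/\gamma(v_n))$, gives $d(v_n,U_*)\to0$.

Conversely, generalized wellposedness implies that $T_I$ is normally solvable, by Theorem 2. If $T$ were not, Lemma 5 would give $v_n\in U_*$ with $d((1+1/n)v_n,U_*)\ge n$. This is impossible, since $((1+1/n)v_n)$ is a generalized minimizing sequence.

The second assertion follows from the first and Theorem 2. ♦

In the control problem of Section 1, $A$ has finite rank, $B$ is the identity and $C$ is compact. If $C$ has infinite rank, then $T_S$ fails to be normally solvable only for $S=\{2\}$. The problem is then illposed exactly when $U_*\subseteq\Gamma_2$ and $U_*\not\subseteq\Gamma_1$.

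We now come to the main result, in which $T$ need not be normally solvable.

**Theorem 4.** *Suppose that $\{1,\dots,m-1\}\subseteq I$, and put $C=B_m$, $N=\operatorname{Ker}T_I$. Problem (1) is wellposed if and only if $T_I$ is normally solvable and at least one of the following conditions holds:*

*(i) $C(N)$ is closed;*

*(ii) $U_*\cap\operatorname{Ker}C\ne\varnothing$ and the pair $(C,N)$ is half-compatible.*

For $m=1$ the hypothesis is empty, so the theorem covers every problem with one ellipsoid.

**Proof:** By Theorem 2 we may assume that $T_I$ is normally solvable, so that $U_*\ne\varnothing$ and $I=I_*$. If (i) holds, the problem is wellposed by Lemma 1 and Theorem 3. Suppose that $C(N)$ is not closed. Then $m\notin I$, and we must show that wellposedness is equivalent to (ii).

(a) *Reduction to sections.* Write $r=r_m$, and fix any solution $u_*$ with $\|Cu_*\|<r$. Call $h\in H$ admissible if $u_*+h\in U$ and $\|C(u_*+h)\|<r$. For such $h$ put

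$$\Sigma(h)=(u_*+h+N)\cap U,\qquad\rho(h)=\big(r^2-\|QC(u_*+h)\|^2\big)^{1/2}>0.$$

The first $m-1$ constraints are invariant under translations by $N$. Hence, in the notation of Lemma 2 with $M=\overline{C(N)}$ and $D=C|_N$,

$$\Sigma(h)=u_*+h+E\big(\Pi C(u_*+h),\rho(h)\big),\qquad\Sigma(0)=U_*.$$

By (3), the quantity $\sup_{u\in\Sigma(h)}d(u,U_*)$ lies between $e(h)-\|h\|$ and $e(h)+\|h\|$, where

$$e(h)=\inf\{\|y\|:\ y\in N,\ \|\Pi Ch-Cy\|\le\rho(0)-\rho(h)\}\in[0,\infty].$$

If $(u_n)$ is minimizing, then $h_n=P(u_n-u_*)\to0$ by (9). For large $n$, $h_n$ is admissible and $u_n\in\Sigma(h_n)$. Conversely, if $h_n\to0$ are admissible and $u_n\in\Sigma(h_n)$, then $J(u_n)=J(u_*+h_n)\to J_*$. Therefore wellposedness is equivalent to

$$e(h)\to0\quad\text{as }h\to0\text{ through admissible vectors}.\tag{10}$$

(b) *Wellposedness forces a solution in $\operatorname{Ker}C$.* For $0<t<1$ the vector $h=-tu_*$ is admissible. If (10) holds, then $e(h)<\infty$ for small $t$. This requires $\rho(h)\le\rho(0)$, that is, $(1-t)\|QCu_*\|\ge\|QCu_*\|$. Hence $QCu_*=0$ and $\rho(h)=\rho(0)$. Finiteness of $e(h)$ now means that $Cu_*=Cy$ for some $y\in N$. Then $u_*-y\in U_*\cap\operatorname{Ker}C$.

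(c) *The resolvent condition.* It remains to show that, when $U_*\cap\operatorname{Ker}C\ne\varnothing$, wellposedness is equivalent to half-compatibility. Apply (a) with $u_*\in U_*\cap\operatorname{Ker}C$. For admissible $h$,

$$\frac{\|QCh\|^2}{2r}\le\rho(0)-\rho(h)=r-\sqrt{r^2-\|QCh\|^2}\le\frac{\|QCh\|^2}{r},$$

and hence

$$\chi_{1/r}(h)\le e(h)\le\chi_{1/(2r)}(h).$$

By Lemma 3, half-compatibility implies (10).

Conversely, assume (10). For an arbitrary small $h\in H$ put $h'=h-tu_*$, where $t=\|h\|\max_i\|B_i\|/r_i<1$. For all $i$,

$$\|B_i(u_*+h')\|\le(1-t)r_i+\|B_i\|\,\|h\|\le r_i,$$

and $\|C(u_*+h')\|=\|Ch\|<r$. So $h'$ is admissible, $Ch'=Ch$, and $h'\to0$ as $h\to0$. Therefore $\chi_{1/r}(h)=\chi_{1/r}(h')\le e(h')\to0$, and the pair is half-compatible by Lemma 3. ♦

**Corollary.** *Let $m=2$, $\varnothing\ne U_*\subseteq\Gamma_1$ and $N=\operatorname{Ker}A\cap\operatorname{Ker}B$.*

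*(a) If $U_*\subseteq\Gamma_2$, then (1) is wellposed if and only if the operator $(A,B,C)$ is normally solvable.*

*(b) If $U_*\not\subseteq\Gamma_2$, then (1) is wellposed if and only if the operator $(A,B)$ is normally solvable and (i) or (ii) of Theorem 4 holds.*

**Proof:** In each case the operator named is $T_{I_*}$. If it is not normally solvable, the problem is illposed by Theorems 1 and 2. If it is, then $I=I_*$, and we apply Theorem 3 in case (a) and Theorem 4 in case (b). ♦

By Lemma 1, conditions (2) make both $(A,B)$ and $(A,B,C)$ normally solvable. So the Corollary contains Theorem 3 of [1], together with its variant in which $A$ and $B$ are interchanged in (2).

In the following examples $L_2=L_2(0,1)$, and $sy$ denotes the function $s\mapsto sy(s)$.

**Example 1.** Let $b$ be continuous on $[0,1]$. Take $H=\mathbb R^2\times L_2$, $f=2$, $r_1=r_2=1$ and

$$A(a,t,y)=a,\qquad B(a,t,y)=(a,t),\qquad C(a,t,y)=(t,\ tb+sy).$$

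Then $U_*=\{(1,0,y):\|sy\|\le1\}$ lies in $\Gamma_1$ and meets $\operatorname{Ker}C$. The operator $(A,B)$ has finite rank, $N=\{0\}\times L_2$, and $C(N)$ is not closed. For $h=(a,t,y)$ we have $\|QCh\|=|t|$ and

$$\Phi(h,\tau)=\int_0^1\frac{(tb+sy)^2}{s^2+\tau^2}\,ds\le2\|y\|^2+2t^2\varphi(\tau),\qquad\varphi(\tau)=\int_0^1\frac{b(s)^2}{s^2+\tau^2}\,ds.$$

Also $\Phi((0,1,0),\tau)=\varphi(\tau)$. Since $\varphi$ is nonincreasing, half-compatibility is equivalent to $\tau\varphi(\tau)\to0$ as $\tau\to0$. The substitution $s=\tau\sigma$ shows that $\tau\varphi(\tau)\to\pi b(0)^2/2$. Thus *the problem is wellposed if and only if $b(0)=0$.*

In particular, it is wellposed for $b(s)=\sqrt s$. For this $b$ the third condition in (2) fails, and so does compatibility, because $b(s)/s\notin L_2$. For $b=1$ the problem is illposed. In both cases $T_S$ is normally solvable exactly when $2\notin S$.

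**Example 2.** Take $H=\mathbb R\times L_2\times L_2$, $A(a,y,z)=(a,sy)$, $B(a,y,z)=(a,sz)$, $C$ the identity, $f=(1,0)$ and $r_1=r_2=1$. Then $U_*=\{(1,0,0)\}\subseteq\Gamma_1\cap\Gamma_2$, and the problem is wellposed by the Corollary. The first two conditions in (2) fail.

The next theorem allows any number of nonbinding constraints.

**Theorem 5.** *Suppose that $U_*\neq\varnothing$ and $d_j:=\inf_{u\in U_*}\|B_ju\|>0$ for all $j$. Then (1) is wellposed if and only if $T_I$ and $T$ are normally solvable.*

**Proof:** By Theorems 2 and 3, we need only prove illposedness when $T_I$ is normally solvable and $T$ is not. For $v,w\in U_*$, (6) gives $\|B_j(v-w)/2\|^2\le r_j^2-d_j^2$. So there is $c>0$, independent of $v$ and $w$, such that $g=(1+c)(v-w)/2$ and $-g$ belong to $U$. For $0<t<1$, the points

$$u=(1-t)v+tg,\qquad u'=(1-t)w-tg$$

lie in $U$. They satisfy $Au=Au'=(1-t)Au_*$, where $u_*\in U_*$, and $u-u'=(1+ct)(v-w)$. By Lemma 5, for each $n\ge2$ there is therefore $u_n\in U$ with $Au_n=(1-1/n)Au_*$ and $d(u_n,U_*)\ge n$. This sequence is minimizing. ♦

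**Example 3.** Take $H=\mathbb R\times L_2$, $A(t,y)=t$, $f=0$, $B(t,y)=(t,sy)$ and $C(t,y)=(t,t+sy)$. Here $0\in U_*$ and $I=\varnothing$ for all radii. We have $\|Cu\|\le2\|Bu\|$ and $\|Bu\|\le2\|Cu\|$, so $U=U_1$ if $r_2\ge2r_1$, and $U=U_2$ if $r_1\ge2r_2$. By Theorem 4 with $m=1$ and the computation in Example 1, the problem is wellposed in the first case and illposed in the second.

For two ellipsoids, wellposedness for all data can be characterized without any exceptional case. Put

$$K=\operatorname{Ker}A,\qquad L_B=\{u\in H:Bu\perp B(K)\},\qquad L_C=\{u\in H:Cu\perp C(K)\}.$$

The closed subspaces $L_B$ and $L_C$ are spaces of abstract splines [7].

**Theorem 6.** *Let $m=2$. Problem (1) is wellposed for all $f\in F$ and all $r_1,r_2>0$ if and only if $A$ is normally solvable and at least one of the following conditions holds:*

*(i) $T$ is normally solvable, and for each $X\in\{B,C\}$ either $X(K)$ is closed or $L_X=\operatorname{Ker}X$;*

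*(ii) $H=K+(\operatorname{Ker}B\cap\operatorname{Ker}C)$;*

*(iii) $B(K)$ is closed, $(C,K\cap\operatorname{Ker}B)$ is half-compatible, and $H=K+(L_B\cap\operatorname{Ker}C)$;*

*(iv) condition (iii) holds with $B$ and $C$ interchanged.*

**Proof:** We first note that

$$I_*=\{1\},\quad u_*\in U_*,\quad\|Cu_*\|<r_2\quad\Longrightarrow\quad u_*\in L_B\setminus\operatorname{Ker}B.\tag{11}$$

Indeed, $\|Bu_*\|=r_1>0$. If $\langle Bu_*,Bk\rangle<0$ for some $k\in K$, then $u_*+tk$ would be a solution outside $\Gamma_1$ for small $t>0$.

*Necessity.* For $f=0$ we have $0\in U_*$ and $I=\varnothing$. So $A$ is normally solvable by Theorem 2.

(a) Suppose that $T$ is normally solvable. If $u\in L_B\setminus\operatorname{Ker}B$, take $f=Au$, $r_1=\|Bu\|$ and $r_2>\|Cu\|$. Then $u\in U_*\subseteq u+K$, and $\|B(u+k)\|\ge r_1$ for $k\in K$. Thus $I_*=\{1\}$. By Theorems 1 and 2 and Lemma 1, $B(K)$ is closed. The same argument applies to $C$, so (i) holds.

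(b) Suppose that $T$ is not normally solvable. Put $Y_0=K+(\operatorname{Ker}B\cap\operatorname{Ker}C)$. Let $Y_B=K+(L_B\cap\operatorname{Ker}C)$ if the first two requirements of (iii) hold, and $Y_B=Y_0$ otherwise. Define $Y_C$ symmetrically. Both subspaces contain $Y_0$.

We show that $H=Y_B\cup Y_C$. Since a vector space is not the union of two proper subspaces, this gives (ii), (iii) or (iv). For $x\in H$ put

$$\mu=\inf_{k\in K}\max\{\|B(x+k)\|,\|C(x+k)\|\}.$$

(b1) Let $\mu>0$, and take $f=Ax$, $r_1=r_2=\mu$. There are $k_n\in K$ with $\gamma(x+k_n)\to1$, so $J_*=0$ and $\varnothing\ne U_*\subseteq x+K$. By Theorems 1 and 2, $I=I_*$ and $T_I$ is normally solvable. Hence $I\ne\{1,2\}$. Also $I\neq\varnothing$, since otherwise an inner solution would contradict the definition of $\mu$.

Suppose that $I=\{1\}$. By Lemma 1, $B(K)$ is closed and $C(K\cap\operatorname{Ker}B)$ is not. By Theorem 4, the pair $(C,K\cap\operatorname{Ker}B)$ is half-compatible, and there is $u_*\in U_*\cap\operatorname{Ker}C$. By (11), $u_*\in L_B$, so $x\in Y_B$. In the same way, $I=\{2\}$ gives $x\in Y_C$.

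(b2) Let $\mu=0$, and take $f=0$, $r_1=r_2=1$. We use Lemma 2 for $D=(B,C)|_K$, $M=\overline{D(K)}$ and $|(g_1,g_2)|=\max\{\|g_1\|,\|g_2\|\}$. The range of $D$ is not closed by Lemma 1, and $b=(Bx,Cx)\in M$ because $\mu=0$. We have

$$U_*=E(0,1),\qquad(tx+K)\cap U=tx+E(tb,1),$$

and $J=t^2\|Ax\|^2$ on the latter set. By wellposedness, $\sup_{z\in E(tb,1)}d(z,E(0,1))$ is finite for small $t>0$. Then (3) gives $b\in D(K)$, that is, $x\in Y_0$.

*Sufficiency.* Let $A$ be normally solvable, and fix $f,r_1,r_2$.

(c) Assume (i). Projecting a minimizing sequence onto $(\operatorname{Ker}T)^\perp$ gives a bounded one, so $U_*\ne\varnothing$. If $I_*=\varnothing$ or $I_*=\{1,2\}$, then $T_{I_*}$ is normally solvable by assumption. If $I_*$ has one element, the same follows from (11) or its symmetric form, condition (i) and Lemma 1. Theorems 1 and 3 give wellposedness.

(d) Put $Z=\operatorname{Ker}B\cap\operatorname{Ker}C$ in case (ii), and $Z=L_B\cap\operatorname{Ker}C$ in case (iii). Case (iv) is symmetric to (iii). The operator $A$ maps $Z$ onto the closed subspace $R(A)$, so it has a bounded linear right inverse $\Lambda:R(A)\to Z$. For a minimizing sequence $(u_n)$ put $z_n=\Lambda Au_n$ and $k_n=u_n-z_n\in K$. Then

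$$\|Bu_n\|^2=\|Bz_n\|^2+\|Bk_n\|^2,\qquad Cu_n=Ck_n.\tag{12}$$

Thus $z_n\in U$ and $J(z_n)=J(u_n)$. By Lemma 4, $z_n$ converges to some $z_*\in Z\cap U_*$. With $\sigma=(r_1^2-\|Bz_*\|^2)^{1/2}$ we have

$$U_*=z_*+\{k\in K:\|Bk\|\le\sigma,\ \|Ck\|\le r_2\}.$$

In case (ii), $z_*+k_n\in U_*$, and hence $d(u_n,U_*)\to0$.

In case (iii) with $\sigma=0$, we have $I_*=\{1\}$ and $z_*\in U_*\cap\operatorname{Ker}C$. The problem is then wellposed by Lemma 1 and the Corollary.

It remains to treat case (iii) with $\sigma>0$. By (12), $\limsup\|Bk_n\|\le\sigma$. So there are $t_n\in[0,1]$ with $t_n\to0$ and $(1-t_n)\|Bk_n\|\le\sigma$. Let $N=K\cap\operatorname{Ker}B$, and let $h_n\in K$ be the component of $k_n$ orthogonal to $N$. Since $B(K)$ is closed, $(h_n)$ is bounded. Put $q_n=\|QCh_n\|=\|QCk_n\|\le r_2$. By Lemma 3 there is a bounded sequence $(y_n)$ in $N$ with

$$\|\Pi Ch_n-Cy_n\|\le\frac{q_n^2}{3r_2}.$$

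Put $k_n'=k_n-t_n(h_n-y_n)\in K$. Then $\|Bk'_n\|=(1-t_n)\|Bk_n\|\le\sigma$, and

$$\|Ck_n'\|^2\le(1-t_n)^2q_n^2+\Big(\|\Pi Ck_n\|+\frac{t_nq_n^2}{3r_2}\Big)^2\le\|Ck_n\|^2-t_nq_n^2\Big(1-\frac23-\frac19\Big)\le r_2^2.$$

Hence $z_*+k_n'\in U_*$, and $d(u_n,U_*)\le\|z_n-z_*\|+t_n\|h_n-y_n\|\to0$. ♦

The operators of Example 1 with $b(0)=0$ satisfy (iii). That problem is therefore wellposed for all $f,r_1,r_2$, although by Theorem 3 it is never wellposed in the generalized Levitin–Polyak sense.
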